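# On arborescences with degree constraints: logarithmic degree violation in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding, in a directed graph on $n$ nodes, an arborescence that contains $k$ terminals and has small outdegrees. For the Minimum Degree $k$-Arborescence problem of Khandekar, Kortsarz, and Nutov, we obtain ratio $O(\log k)$ in time $n^{O(\log k)}$. The ratio is $(1+o(1))\ln k$ when the optimum $\Delta^*$ tends to infinity, and this leading constant is best possible unless NP has quasi-polynomial time algorithms. In polynomial time we obtain, for every fixed $\delta>0$, maximum outdegree $(1+o(1))\Delta^*\ln k+O(k^\delta)$.

We also allow edge costs and individual outdegree bounds $b(v)$. In time $n^{O(\log k)}$ we find a solution with outdegrees $O(\log k)\cdot b(v)$ and cost $O(\log^2k)$ times the optimum. For Degree-Bounded Directed Steiner Tree, this closes the gap between the $O(\log^2 n)$ degree violation that Guo et al. achieve in quasi-polynomial time and the logarithmic lower bound. All the algorithms are deterministic and combinatorial.

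**Keywords:** Network design; Degree constraints; Directed Steiner tree; Approximation algorithms

---

## 1. Introduction

### 1.1. Problems considered

When a message is distributed along an arborescence, the outdegree of a node is the number of copies that it has to send. We ask how small the outdegrees can be kept if the message must reach a given number of terminals.

Let $G=(V,E)$ be a directed graph with $n$ nodes, a root $s$, and a set $S\subseteq V\setminus\{s\}$ of terminals. A *$k$-arborescence* is an arborescence in $G$, directed away from $s$, with at least $k$ terminals. We write $\deg_F(v)$ for the outdegree of $v$ in an edge set $F$. The case $k=1$ is a shortest path problem, so we assume $k\ge2$.

> **Minimum Degree $k$-Arborescence**
>
> *Instance:* $G$, $s$, $S$, and an integer $k\le |S|$.
>
> *Objective:* Find a $k$-arborescence whose maximum outdegree is as small as possible.

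The optimal value is denoted by $\Delta^*$. Our algorithms handle the following more general problem.

> **Degree-Constrained $k$-Arborescence**
>
> *Instance:* $G,s,S,k$ as above, non-negative edge costs $c$, and integer bounds $b(v)\ge1$ for $v\in V$.
>
> *Objective:* Find a cheapest $k$-arborescence $T$ with $\deg_T(v)\le b(v)$ for all $v\in V$.

The optimal cost is denoted by $\mathsf{opt}$. Deciding feasibility is NP-hard, so the output may exceed the bounds, and all guarantees refer to feasible instances. The case $k=|S|$ is the Degree-Bounded Directed Steiner Tree problem. Without the bounds, that case is Directed Steiner Tree.

### 1.2. Previous and related work

The minimum degree can be approximated within an additive constant for undirected Steiner trees [11] and for spanning arborescences [2]. Directed graphs with non-terminal nodes are different, since they encode Set Cover [10, 17].

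Elkin and Kortsarz [7] gave a polynomial time algorithm for $k=|S|$ whose guarantee has an additive term $\tilde O(\sqrt k)$. Khandekar, Kortsarz, and Nutov [17] treated general $k$. They obtained ratio $O(\sqrt{(k\log k)/\Delta^*})$ and proved an $\Omega(\log n)$ lower bound. They asked whether ratio $n^\delta$, or a polylogarithmic ratio, is possible even in undirected graphs. Hathcock, Kortsarz, and Ravi [16] obtained an additive term $\tilde O(\sqrt k)$, with a polylogarithmic factor, for the related directed $k$-multicast problem.

Guo, Kortsarz, Laekhanukit, Li, Vaz, and Xian [14] gave a randomized quasi-polynomial time algorithm for Degree-Bounded Directed Steiner Tree. Its cost ratio is $O(\log n\log k)$ and its outdegrees are $O(\log^2n)\cdot b(v)$. They noted the logarithmic gap to the lower bound on the degrees, and closed it for the special case of Group Steiner Tree on trees. For graphs of bounded treewidth, ratio $O(\log^2 n)$ for both criteria is possible in polynomial time [16]. The general rounding framework of Bamas, Li, and Rohwedder [1] gives factors of the form $n^\delta\operatorname{polylog} n$ in time $n^{O(1/\delta)}$ for many problems, including generalizations of Directed Steiner Tree.

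Without degree bounds, Directed Steiner Tree admits ratio $O(k^\delta)$ in polynomial time [3, 18] and ratio $O(\log^2k/\log\log k)$ in quasi-polynomial time [12, 13]. Ratio $\log^{2-\delta}k$ is impossible unless NP has quasi-polynomial Las Vegas algorithms [15].

### 1.3. Our results and techniques

All our algorithms are deterministic. The running times omit factors polynomial in the bit length of the input. Our first theorem trades running time against an additive term in the degrees.

**Theorem 1.1.** *Let $h\ge1$ be an integer and let $0<\varepsilon\le1$. Given a feasible instance of* Degree-Constrained $k$-Arborescence*, one can compute in time $n^{O(h)}$ a $k$-arborescence $T$ of cost $O(\varepsilon^{-1}h^2k^{1/h}\log k)\cdot\mathsf{opt}$ such that*

$$\deg_T(v)\le(1+\varepsilon)\,b(v)\ln k+O\!\left(\frac h\varepsilon\,\bigl(b(v)+k^{1/h}\bigr)\right)\qquad\text{for all }v\in V .$$

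**Corollary 1.2.** *The following hold for* Minimum Degree $k$-Arborescence.

(i) *In time $n^{O(\log k)}$ one can achieve ratio $\bigl(1+O(1/\sqrt{\log(\Delta^*+1)})\bigr)\ln k$. In particular, the ratio is always $O(\log k)$.*

(ii) *For every fixed $\delta>0$, one can achieve in polynomial time maximum outdegree $\Delta^*\ln k+O(\Delta^*\sqrt{\log k}+k^\delta)$. Thus the ratio is always $O(k^\delta)$, and it is $(1+o(1))\ln k$ when $\Delta^*\ge k^\delta$.*

For $h=\lceil\log_2k\rceil$ and $\varepsilon=1$, the cost ratio in Theorem 1.1 is $O(\log^3k)$. Our second theorem removes one logarithmic factor. It is at least as good as [14] for the cost, and it reduces the degree violation from $O(\log^2n)$ to $O(\log k)$.

**Theorem 1.3.** *Given a feasible instance of* Degree-Constrained $k$-Arborescence*, one can compute in time $n^{O(\log k)}$ a $k$-arborescence $T$ of cost $O(\log^2k)\cdot\mathsf{opt}$ with $\deg_T(v)=O(\log k)\cdot b(v)$ for all $v\in V$.*

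*Tightness of the degree guarantee.* We recall the known reduction from Set Cover (cf. [10, 17]). The $k$ elements are the terminals. The root has an edge to one node for each set, and this node reaches the elements of the set through a binary arborescence. A cover of size $j$ gives maximum outdegree at most $\max\{j,2\}$. Conversely, the children of $s$ in any $k$-arborescence form a cover.

For every fixed $\varepsilon>0$, approximating Set Cover within $(1-\varepsilon)\ln k$ is NP-hard [5, 8]. Hence this ratio cannot be achieved for our problem in quasi-polynomial time, unless all of NP can be solved in such time. Covers of constant size can be found by enumeration, so the lower bound persists when $\Delta^*$ exceeds any fixed constant.

*Techniques.* Suppose that a subroutine collects a $1/\rho$ fraction of the missing terminals and violates the bounds by a factor $\beta$. Simply repeating it gives violation $O(\beta\rho\log k)$. We show that these losses can be made to add, giving $O(\beta+\rho+\log k)$.

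We never let a new subtree pass through a node that is already in the solution. Thus a node pays the subroutine's violation only once, when it is first reached. From then on it serves as a root, and each subtree attached to it raises its outdegree by a constant.

The nodes we have used may cut the optimal solution into many fragments. However, each fragment hangs from one of our roots, and it was available whenever that root chose a subtree. This yields a greedy analysis, which we apply at every level of a recursion.

The charging in one level follows the locally greedy algorithm of Fisher, Nemhauser, and Wolsey [9]. Combining a tree decomposition with a covering step is the approach of [7, 17]. Our two recursions are modeled on [3] and on [4, 12], respectively. The new ingredient is that every newly reached node becomes a root within the same greedy pass.

Section 2 develops this pass and reduces both theorems to the problem of growing one subtree. Theorem 1.1 and Corollary 1.2 are proved in Section 3, and Theorem 1.3 in Section 4.

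## 2. Reduction to growing one subtree

### 2.1. Preliminaries

We first normalize the instance. Attach to every terminal $x$ a new node $x'$ by an edge $xx'$ of cost $0$, raise $b(x)$ by one, and set $b(x')=1$. Let the new nodes be the terminals. Now no edge leaves a terminal, and deleting the new nodes converts any solution back. We may assume that $b(v)\le n$. Fix an optimal solution $T^*$ with exactly $k$ terminals.

If $\mathsf{opt}=0$, keep only the edges of cost $0$. Otherwise guess $z$ with $\mathsf{opt}\le z\le2\,\mathsf{opt}$, among the numbers $2^jc(e)$ with $e\in E$ and $0\le j\le\lceil\log_2n\rceil$. Replace each $c(e)$ by $\lceil nc(e)/z\rceil$. Put $\tau=2n$. The new cost of $T^*$ is at most $\tau$, and new cost at most $\kappa\tau$ implies original cost at most $4\kappa\cdot\mathsf{opt}$. Finally, delete the nodes at distance more than $\tau$ from $s$.

We may therefore assume that

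- no edge leaves a terminal;
- the costs are integers and $c(T^*)\le\tau$;
- every node is reachable from $s$ by a path of cost at most $\tau$.

We try all the guesses and return the cheapest solution found. The degree guarantees below hold for every guess that produces a solution.

**Definition 2.1.** *Let $R\subseteq U\subseteq V$. An* $(R,U)$-forest *is an edge set $F$ in which no edge enters $U$, at most one edge enters any other node, and the tail of every edge is reachable from $R$. If $R=\{u\}$, we call $F$ a* $(u,U)$-tree*. A* branch *of $F$ consists of an edge leaving a node of $R$ and all the edges below it. We say that $F$ is* $b$-bounded *if $\deg_F(v)\le b(v)$ for all $v$.*

Let $\mathrm{new}(F)$ be the set of heads of the edges of $F$, and let $t(F)=|\mathrm{new}(F)\cap S|$. For $X\subseteq V\setminus U$, let $F/X$ be obtained from $F$ by deleting the edges whose heads are in $X$. Walking backwards from any remaining edge, we reach a node of $R\cup X$. Hence

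$$F/X\text{ is an }(R\cup X,\,U\cup X)\text{-forest},\qquad t(F)\le t(F/X)+|X\cap S| . \tag{1}$$

We also need a standard decomposition, similar to [17, Lemma 3.3].

**Lemma 2.1.** *Let $T$ be an arborescence with root $u$ whose terminals are leaves, and let $\ell\ge1$. One can find in polynomial time edge-disjoint subarborescences of $T-u$, called* pieces*, with the following properties. Each piece has between $\ell/2$ and $\ell$ terminals, and no terminal is in two pieces. Deleting the non-root nodes of the pieces leaves an arborescence in which the subtree of every child of $u$ has at most $\ell$ terminals.*

**Proof:** As long as the last condition fails, take a deepest node $m\ne u$ whose subtree has more than $\ell$ terminals. Then $m$ is not a terminal, and the subtree of each of its children has at most $\ell$ terminals. If one of these subtrees has at least $\ell/2$ terminals, select it. Otherwise select subtrees until their total first reaches $\ell/2$; this total is less than $\ell$. The selected subtrees, joined to $m$, form a piece. Delete them, keep $m$, and continue. □

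### 2.2. A greedy pass

An *oracle* $\mathcal O$ receives a set $W\subseteq V$ and a node $u\in W$, and returns a possibly empty $(u,W)$-tree. Let $N$ assign a positive integer to every node, and let $R\subseteq U$.

> **Procedure** $\mathrm{Pass}(R,U,N,\mathcal O)$
>
> *Initialization:* $H\leftarrow\emptyset$.
>
> *While* $R\cup\mathrm{new}(H)$ contains an unprocessed node $u$ *do:*
>
> 1. Repeat the following up to $N(u)$ times. Compute $K=\mathcal O(u,\,U\cup\mathrm{new}(H))$. If $t(K)=0$, discard $K$ and go to Step 2. Otherwise add $K$ to $H$.
> 2. Declare $u$ processed.
>
> *Return* $H$.

The output is an $(R,U)$-forest. There are at most $2n$ oracle calls, since each call adds a node or ends the processing of a node.

Suppose that every tree returned by $\mathcal O$ has at most $a$ edges leaving its root, and outdegree at most $D(x)$ at every other node $x$. A node is new in at most one added tree and is processed at most once. Thus

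$$\deg_H(x)\le aN(x)\ \text{ for }x\in R,\qquad \deg_H(x)\le D(x)+aN(x)\ \text{ for }x\in\mathrm{new}(H). \tag{2}$$

**Lemma 2.2.** *Let $H=\mathrm{Pass}(R,U,N,\mathcal O)$, let $F$ be an $(R,U)$-forest, and let $\theta,\mu\ge0$. Suppose that for every call $K=\mathcal O(u,W)$ and every $(u,W)$-tree $F'\subseteq F$,*

$$t(F')\le\theta\,N(u)\,t(K)+\mu\,c(F') . \tag{3}$$

*Then*

$$t\bigl(F/\mathrm{new}(H)\bigr)\le\theta\,t(H)+\mu\,c(F)\qquad\text{and}\qquad t(F)\le(1+\theta)\,t(H)+\mu\,c(F).$$

**Proof:** Let $X=\mathrm{new}(H)$ at the end of the pass. By (1), $F/X$ is an edge-disjoint union of $(u,U\cup X)$-trees $F_u$, one for each $u\in R\cup X$. Every such $u$ was processed. Every set $W$ given to the oracle is contained in $U\cup X$, so $F_u$ is a $(u,W)$-tree in every call made for $u$.

Let $K_u$ be a tree with the fewest terminals among those returned for $u$. Either $t(K_u)=0$, or $N(u)$ trees with at least $t(K_u)$ terminals each were added at $u$. Distinct added trees have disjoint sets of new nodes, so $\sum_uN(u)t(K_u)\le t(H)$. Applying (3) to $F_u$ and $K_u$ and summing over $u$ gives the first inequality. The second then follows from (1). □

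All our oracles use the same *selection rule*, which depends on a number $\lambda>0$. The oracle lists candidate trees, each with a non-negative *fee*. A candidate $K'$ with fee $\varphi$ is *eligible* if $\lambda\varphi\le t(K')$. The oracle returns an eligible candidate $K$ with the most terminals, or the empty tree if none is eligible. Every candidate, eligible or not, then satisfies

$$t(K')\le t(K)+\lambda\varphi . \tag{4}$$

### 2.3. Reaching all $k$ terminals

**Definition 2.2.** *Let $\alpha\ge2$ be an integer, let $\gamma,\eta\ge1$, and let $D:V\to\mathbb R_+$. An* $(\alpha,\gamma,\eta,D)$-grower *receives $\lambda>0$, $W\subseteq V$, and $v\in W$. It returns a $(v,W)$-tree $H$ such that:*

(i) *$\deg_H(x)\le D(x)$ for all $x$;*

(ii) *$\lambda c(H)\le\eta\,t(H)$;*

(iii) *every $b$-bounded $(v,W)$-tree $F$ with $t(F)\le k$ and $c(F)\le\tau$ satisfies*

$$t(F)\le\frac{\alpha}{\alpha-1}\,t(H)+\gamma\lambda c(F).$$

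In the next lemma, the degree bound $D(x)$ of the grower is not multiplied by the number of passes.

**Lemma 2.3.** *In polynomial time and with polynomially many calls to an $(\alpha,\gamma,\eta,D)$-grower, one can compute a $k$-arborescence $T$ of cost $O(\alpha\gamma\eta\log k)\cdot\tau$ such that, for all $x$,*

$$\deg_T(x)\le D(x)+\Bigl(1+\frac8\alpha\Bigr)b(x)\ln k+b(x)+O(\alpha\log k).$$

**Proof:** Define an oracle $\mathcal O(u,W)$ with one candidate $K_v$ for every edge $uv$ with $v\notin W$. The candidate consists of $uv$ and the tree that the grower returns for $\lambda$, $W\cup\{v\}$, and $v$. Its fee is $c(uv)$. The selected tree $K$ satisfies $\lambda c(K)\le(\eta+1)t(K)$.

We maintain an arborescence $T$ with node set $U$, starting from $U=\{s\}$. Let $d=k-|U\cap S|$. While $d>0$, set

$$\lambda=\frac{d}{\alpha(\gamma+2)\tau},\qquad N(u)=\lceil b(u)/\alpha\rceil,$$

and add $H=\mathrm{Pass}(U,U,N,\mathcal O)$ to $T$.

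*The number of passes.* Consider one pass, and let $F=T^*/(U\setminus\{s\})$. This is a $b$-bounded $(U,U)$-forest. Let $K=\mathcal O(u,W)$ be a call, let $F'\subseteq F$ be a $(u,W)$-tree, and let $B$ be a branch of $F'$ with first edge $uv$. Apply property (iii) to $B\setminus\{uv\}$, and then apply (4). Since $v$ contributes equally to $t(B)$ and $t(K_v)$, and $\alpha/(\alpha-1)\le2$, we get

$$t(B)\le\frac{\alpha}{\alpha-1}t(K_v)+\gamma\lambda c(B)\le\frac{\alpha}{\alpha-1}t(K)+(\gamma+2)\lambda c(B).$$

The tree $F'$ has at most $b(u)\le\alpha N(u)$ branches. So (3) holds with $\theta=\alpha^2/(\alpha-1)$ and $\mu=(\gamma+2)\lambda$.

Let $d'=d-t(H)$, and suppose that $d'>0$. At least $d'$ terminals of $T^*$ lie outside $U\cup\mathrm{new}(H)$. Lemma 2.2 therefore gives $d'\le\theta(d-d')+d/\alpha$, that is,

$$d-d'\ge\frac{1-1/\alpha}{\theta+1}\,d\ge\frac d{\alpha+8}. \tag{5}$$

The last step uses

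$$\frac{\theta+1}{1-1/\alpha}=\alpha+3+\frac4{\alpha-1}+\frac1{(\alpha-1)^2}\le\alpha+8 .$$

Hence there are at most $\min\{k,\ (\alpha+8)\ln k+1\}$ passes. If (5) ever fails, the guess made in Section 2.1 was wrong, and we abandon it.

*The degrees.* A node $x$ receives at most $D(x)$ outgoing edges in the tree that first reaches it. It then receives at most $\lceil b(x)/\alpha\rceil$ in each pass. The total is at most

$$D(x)+\bigl(b(x)/\alpha+1\bigr)\bigl((\alpha+8)\ln k+1\bigr),$$

which is within the claimed bound.

*The cost.* Put $M=\alpha(\eta+1)(\gamma+2)\tau$. A pass costs at most $(\eta+1)t(H)/\lambda=M\,t(H)/d$. In every pass but the last, $t(H)/d=(d-d')/d\le\ln(d/d')$. These passes therefore cost at most $M\ln k$ in total. The last pass costs at most $4M$ if $t(H)\le4d$.

If $t(H)>4d$ in the last pass, we trim $H$. Contract $U$ into one node, attach a new root above it, and apply Lemma 2.1 with $\ell=2d$. We obtain at least $(t(H)-2d)/(2d)\ge t(H)/(4d)$ edge-disjoint pieces, each with at least $d$ terminals outside $U$. The cheapest piece costs at most $4M$. Replace $H$ by this piece. If its root is not the contracted node, also add a path of cost at most $\tau$ from $s$ to its root. The path raises each outdegree by at most one, and the resulting graph contains a $k$-arborescence. □

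## 3. The trade-off between time and degrees (Theorem 1.1)

We will prove the following statement.

**Lemma 3.1.** *Let $h\ge1$ and $\alpha\ge2$ be integers, and let $q=\lceil k^{1/h}\rceil$. There is an $(\alpha,\,6qh,\,h,\,D)$-grower with $D(x)=h\alpha(b(x)+2q)+1$ that runs in time $n^{O(h)}$.*

### 3.1. Deducing Theorem 1.1 and Corollary 1.2

Take $\alpha=\lceil8/\varepsilon\rceil$ and combine Lemmas 2.3 and 3.1. The cost is $O(\alpha h^2q\log k)\cdot\tau$, as required. In terms of the original bounds, which the normalization raised by at most one, the outdegree of $x$ is at most

$$(1+\varepsilon)(b(x)+1)\ln k+O\bigl(\alpha h(b(x)+q)+\alpha\log k\bigr).$$

Since $\ln k\le h\ln q\le hq$ and $q\le2k^{1/h}$, Theorem 1.1 follows.

For Corollary 1.2, use zero costs, try the uniform bounds $b\equiv\Delta$ for $\Delta=1,\dots,k$, and keep the best output. One of these values is $\Delta^*$.

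For part (i), take $h=\lceil\log_2k/\log_2(\Delta+1)\rceil$ and $\varepsilon=1/\sqrt{\log_2(\Delta+1)}$. Then $k^{1/h}\le\Delta+1$, and $h=O(\log k/\log(\Delta+1))$ because $\Delta\le k$. The bound of Theorem 1.1 becomes $(1+O(\varepsilon))\Delta\ln k$.

For part (ii), take $h=\lceil2/\delta\rceil$ and $\varepsilon=1/\sqrt{\log_2k}$. The bound becomes $\Delta\ln k+O\bigl((\Delta+k^{\delta/2})\sqrt{\log k}\bigr)$.

### 3.2. The recursion

Fix $\lambda>0$ and put $N(u)=\alpha(b(u)+2q)$. We define procedures $\mathrm{Grow}_r(R,U)$ that return $(R,U)$-forests. The procedure $\mathrm{Grow}_0$ returns the empty forest. For $r\ge1$, let

$$\mathrm{Grow}_r(R,U)=\mathrm{Pass}(R,U,N,\mathcal O_r),$$

with the following oracle.

> **Oracle** $\mathcal O_r(u,W)$
>
> 1. For every node $m\notin W$ that is reachable from $u$ by a path meeting $W$ only in $u$, let $P_m$ be a cheapest such path. Put $X_m=\mathrm{new}(P_m)$.
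> 2. List the candidates $K_m=P_m\cup\mathrm{Grow}_{r-1}(X_m,\,W\cup X_m)$, with fees $c(P_m)$.
> 3. Apply the selection rule.

The path $P_m$ may run through the subtree that we hope to find below $m$. For this reason, all the new nodes of the path are roots of the recursive call.

**Lemma 3.2.** *For $r\ge1$, the forest $H=\mathrm{Grow}_r(R,U)$ has the following properties.*

(i) *$\deg_H(x)\le N(x)$ for $x\in R$, and $\deg_H(x)\le rN(x)+1$ for $x\in\mathrm{new}(H)$.*

(ii) *$\lambda c(H)\le r\,t(H)$.*

(iii) *Every $b$-bounded $(R,U)$-forest $F$ with $t(F)\le q^r$ satisfies*

$$t(F)\le\frac{\alpha}{\alpha-1}\,t(H)+6qr\lambda c(F).$$

**Proof:** We use induction on $r$.

We prove (i). A candidate $K_m$ has exactly one edge leaving $u$. A node $x\in X_m$ has outdegree at most $1$ in $K_m$ if $r=1$, and at most $1+N(x)$ if $r\ge2$. Any other new node has outdegree at most $(r-1)N(x)+1$ by induction. So every new node of $K_m$ has outdegree at most $(r-1)N(x)+1$, and (2) gives (i).

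We prove (ii). If $K_m$ is eligible, then $\lambda c(P_m)\le t(K_m)$. By induction, $\lambda c(K_m\setminus P_m)\le(r-1)t(K_m)$. Summing over the trees added to $H$ gives (ii).

We prove (iii). By Lemma 2.2, it suffices to verify (3) with $\theta=1/(\alpha-1)$ and $\mu=6qr\lambda$. Let $K=\mathcal O_r(u,W)$, and let $F'\subseteq F$ be a $(u,W)$-tree. Every node $m\in\mathrm{new}(F')$ defines a candidate, and $c(P_m)$ is at most the cost of the path from $u$ to $m$ in $F'$.

Suppose that $r=1$. For each terminal $m\in\mathrm{new}(F')$, inequality (4) gives $1\le t(K_m)\le t(K)+\lambda c(F')$. There are at most $q$ such terminals, so $t(F')\le q\,t(K)+q\lambda c(F')$. This implies (3).

Suppose that $r\ge2$. Apply Lemma 2.1 to $F'$ with $\ell=q^{r-1}$. Since $t(F')\le q^r$, there are at most $2q$ pieces. Let $\mathcal Q$ consist of these pieces and the remaining subtrees of the children of $u$. Then $|\mathcal Q|\le b(u)+2q$. The members of $\mathcal Q$ are edge-disjoint, they avoid $W$, and together they contain all the terminals in $\mathrm{new}(F')$. Each has at most $q^{r-1}$ terminals.

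Let $Q\in\mathcal Q$ have root $m$, and let $t_Q$ be its number of terminals. Since $m\in X_m$, the edge set $Q/X_m$ is a $b$-bounded $(X_m,W\cup X_m)$-forest with at most $q^{r-1}$ terminals. Every terminal of $Q$ is either new in this forest or lies in $X_m$. The induction hypothesis, followed by (4), gives

$$
\begin{aligned}
t_Q&\le|X_m\cap S|+\frac{\alpha}{\alpha-1}\,t(K_m\setminus P_m)+6q(r-1)\lambda c(Q)\\
&\le\frac{\alpha}{\alpha-1}\,t(K_m)+6q(r-1)\lambda c(Q)\\
&\le\frac{\alpha}{\alpha-1}\,t(K)+2\lambda c(P_m)+6q(r-1)\lambda c(Q).
\end{aligned}
$$

Sum this over $\mathcal Q$. For each of the at most $2q$ pieces, $c(P_m)\le c(F')$. For a remaining subtree, $c(P_m)\le c(um)$, and these edges $um$ are distinct edges of $F'$. The path costs therefore add up to at most $(2q+1)c(F')$. Since $2(2q+1)\le6q$, we obtain

$$t(F')\le(b(u)+2q)\frac{\alpha}{\alpha-1}\,t(K)+6qr\lambda c(F')=\frac{N(u)}{\alpha-1}\,t(K)+6qr\lambda c(F').$$

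This is (3). □

A call to $\mathrm{Grow}_r$ makes at most $2n^2$ calls to $\mathrm{Grow}_{r-1}$, so $\mathrm{Grow}_h$ runs in time $n^{O(h)}$. As $q^h\ge k$, Lemma 3.2 shows that $\mathrm{Grow}_h(\{v\},W)$ is the grower required in Lemma 3.1. This completes the proofs of Theorem 1.1 and Corollary 1.2.

## 4. Improving the cost (Theorem 1.3)

The recursion of Section 3 may charge the same edge of $T^*$ for connecting paths at every level. To avoid this, we use a recursion in which a subproblem is required to reach certain nodes, as in [4, 12]. It collects only a logarithmic fraction of the terminals.

**Lemma 4.1.** *There are an integer $\rho=O(\log k)$ and a procedure with running time $n^{O(\log k)}$ that does the following. Given $u\in W\subseteq V$ and an integer $0\le C\le\tau$, it fails or returns a $(u,W)$-tree $K$ with*

$$c(K)\le C,\qquad \deg_K(u)\le4,\qquad \deg_K(x)\le4\rho\,b(x)\ \text{ for all }x.$$

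*Moreover, if $B$ is a $b$-bounded $(u,W)$-tree with $\deg_B(u)=1$, $t(B)\le k$, and $c(B)\le C$, then the procedure does not fail and $t(K)\ge t(B)/\rho$.*

### 4.1. Deducing Theorem 1.3

One pass turns this procedure into a grower. Let $\mathcal O(u,W)$ list the trees that Lemma 4.1 returns for $C=0,\dots,\tau$. The fee of each is its cost, and the oracle applies the selection rule. Put $N(u)=\rho\,b(u)$, and let the grower return

$$H=\mathrm{Pass}(\{v\},W,N,\mathcal O).$$

Eligibility gives $\lambda c(H)\le t(H)$, and (2) gives $\deg_H(x)\le8\rho\,b(x)$.

Let $F$ be as in Definition 2.2(iii). Consider a call $K=\mathcal O(u,W')$ and a $(u,W')$-tree $F'\subseteq F$. For a branch $B$ of $F'$, apply (4) to the candidate for $C=c(B)$. This gives

$$t(B)\le\rho\,t(K)+\rho\lambda c(B).$$

There are at most $b(u)$ branches, so (3) holds with $\theta=1$ and $\mu=\rho\lambda$. By Lemma 2.2, $t(F)\le2t(H)+\rho\lambda c(F)$.

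We thus have a $(2,\rho,1,8\rho b)$-grower. Lemma 2.3 gives cost $O(\rho\log k)\cdot\tau$ and outdegrees $O(\rho+\log k)\cdot b(x)$. Theorem 1.3 follows, and it remains to prove Lemma 4.1.

### 4.2. A recursion with required nodes

A *task* is a tuple $(U,\beta,Y,C)$ that consists of

- a set $U\subseteq V$;
- an integer capacity $0\le\beta(u)\le b(u)$ for each $u\in U$;
- a set $Y\subseteq V\setminus U$ of required nodes;
- an integer budget $0\le C\le\tau$.

A node is *marked* if it belongs to $S\cup Y$. Put $\sigma_r=3+(3/2)^r$, so that $\sigma_0=4$ and $\frac23\sigma_r+1=\sigma_{r-1}$.

**Definition 4.1.** *An* $r$-witness *for a task $(U,\beta,Y,C)$ is a $b$-bounded $(U,U)$-forest $F$ such that $\deg_F(u)\le\beta(u)$ for $u\in U$, $Y\subseteq\mathrm{new}(F)$, $c(F)\le C$, and $\mathrm{new}(F)$ has at most $\sigma_r$ marked nodes.*

We define procedures $\mathrm{Split}_r$ that receive a task and either fail or return a $(U,U)$-forest.

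The procedure $\mathrm{Split}_0$ tries every set $Z$ with $Y\subseteq Z\subseteq(S\cup Y)\setminus U$ and $|Z|\le4$. It computes a cheapest $(R,U)$-forest that reaches $Z$, where $R=\{u\in U:\beta(u)\ge1\}$, ignoring the degree bounds. This is a Directed Steiner Tree instance with at most four terminals, which the dynamic program of Dreyfus and Wagner [6] solves in polynomial time. We prune the forest so that all its leaves are in $Z$. Among the forests of cost at most $C$, the procedure returns one with the most terminals. If there is none, it fails.

For $r\ge1$, give each $u\in U$ exactly $\beta(u)$ *slots*, and list all the slots in a fixed order.

> **Procedure** $\mathrm{Split}_r(U,\beta,Y,C)$
>
> Try every combination of a prefix of the slot list, a set $Z\subseteq V\setminus U$ with $|Z|\le1$, a partition $Y=Y_1\cup Y_2$, and an integer $0\le C_1\le C$. Let $\pi(u)$ be the number of slots of $u$ in the prefix.
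>
> 1. Compute $H_1=\mathrm{Split}_{r-1}(U,\ \beta-\pi,\ Y_1\cup Z,\ C_1)$, and put $X=\mathrm{new}(H_1)$.
> 2. Let $\beta'$ equal $\pi$ on $U$ and $b$ on $X$. Compute $H_2=\mathrm{Split}_{r-1}(U\cup X,\ \beta',\ Y_2\setminus X,\ C-C_1)$.
> 3. If neither call fails, record $H_1\cup H_2$.
>
> Return a recorded forest with the most terminals. If there is none, fail.

The old roots divide their capacity between the two calls. Only the nodes reached in the first call receive fresh capacity.

**Lemma 4.2.** *If $\mathrm{Split}_r(U,\beta,Y,C)$ returns $H$, then $Y\subseteq\mathrm{new}(H)$ and $c(H)\le C$. Furthermore, $\deg_H(u)\le4\beta(u)$ for $u\in U$, and $\deg_H(x)\le4(r+1)b(x)$ for $x\notin U$.*

**Proof:** For $r=0$, the forest has at most four leaves and uses only roots of positive capacity, so the claims hold.

Let $r\ge1$. The claims about $Y$ and $C$ follow directly from the induction hypothesis. A node $u\in U$ has outdegree at most $4(\beta(u)-\pi(u))+4\pi(u)$. A node $x\in X$ has outdegree at most $4r\,b(x)$ in $H_1$ and at most $4b(x)$ in $H_2$. Every other node has no edge in $H_1$ and outdegree at most $4r\,b(x)$ in $H_2$. □

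**Lemma 4.3.** *If $F$ is an $r$-witness for a task, then $\mathrm{Split}_r$ returns a forest $H$ with $t(H)\ge t(F)/(r+1)$.*

**Proof:** For $r=0$, consider the choice in which $Z$ is the set of marked nodes in $\mathrm{new}(F)$.

Let $r\ge1$, and let $a\le\sigma_r$ be the number of marked nodes in $\mathrm{new}(F)$. Assign the branches of $F$ to distinct slots of their roots. We choose a subforest $F_2\subseteq F$, a prefix, and a set $Z$ as follows. If $a=0$, let all three be empty. Otherwise there are two cases.

*Case 1: some node of $\mathrm{new}(F)$ has at least $a/3$ marked proper descendants.* Let $m$ be a deepest such node. The subtree of each child of $m$ has fewer than $a/3+1$ marked nodes. Select such subtrees until they first contain at least $a/3$ marked nodes. Let $F_2$ consist of these subtrees and the edges from $m$ to them. Take the empty prefix and $Z=\{m\}$.

*Case 2: there is no such node.* Then every branch has fewer than $a/3+1$ marked new nodes. Take the shortest prefix whose branches contain at least $a/3$ marked new nodes. Let $F_2$ be the union of these branches, and take $Z=\emptyset$.

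In all cases, $\mathrm{new}(F_2)$ has at least $a/3$ and at most $2a/3+1$ marked nodes. Put $F_1=F\setminus F_2$, $Y_i=Y\cap\mathrm{new}(F_i)$, and $C_1=c(F_1)$. We follow the procedure for these choices.

The forest $F_1$ respects the capacities $\beta-\pi$ and reaches $Y_1\cup Z$. Even with $Z$ marked, it has at most $2a/3+1\le\sigma_{r-1}$ marked new nodes. Thus it is an $(r-1)$-witness for the first call. By induction that call succeeds and $t(H_1)\ge t(F_1)/r$. By Lemma 4.2, $Z\subseteq X$.

Next consider $F_2/X$. It is a $(U\cup X,U\cup X)$-forest; in Case 1 this uses $m\in X$. Its outdegrees are at most $\pi$ on $U$ and at most $b$ elsewhere. It reaches $Y_2\setminus X$, costs at most $C-C_1$, and has at most $\sigma_{r-1}$ marked new nodes. So it is an $(r-1)$-witness for the second call. That call succeeds, and

$$t(H_2)\ge\frac{t(F_2/X)}r\ge\frac{t(F_2)-t(H_1)}r .$$

Adding the two estimates gives

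$$t(F)\le(r+1)\,t(H_1)+r\,t(H_2)\le(r+1)\,t(H_1\cup H_2).$$

The returned forest has at least as many terminals as $H_1\cup H_2$. □

To prove Lemma 4.1, let $r\ge0$ be the smallest integer with $\sigma_r\ge k$, and put $\rho=r+1=O(\log k)$. Run $\mathrm{Split}_r(W,\beta,\emptyset,C)$, where $\beta(u)=1$ and $\beta$ is zero on the rest of $W$. Every tree $B$ as in Lemma 4.1 is an $r$-witness, so Lemmas 4.2 and 4.3 give the stated guarantees.

The set $Y$ grows by at most one node per level. Hence it always has at most $2^r=k^{O(1)}$ partitions. There are at most $n^2+1$ prefixes, $n+1$ sets $Z$, and $\tau+1$ values of $C_1$. Each call therefore makes $n^{O(1)}$ recursive calls, and the total time is $n^{O(\log k)}$. This proves Lemma 4.1, and with it Theorem 1.3.

## 5. Discussion and open problems

Assuming that NP has no quasi-polynomial time algorithms, the best ratio achievable in quasi-polynomial time for Minimum Degree $k$-Arborescence is $\Theta(\log k)$. The logarithmic lower bound of [17] thus has the right order. This degree guarantee can be combined with a cost ratio within a factor $O(\log\log k)$ of the best one known without degree bounds. We do not know whether that last factor can be removed while keeping logarithmic degree violation.

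Our polynomial time guarantee keeps an additive term $k^\delta$, and we have not shown that it is necessary. There is evidence that it is. Directed Steiner Tree has been reduced to closely related problems, including Directed Telephone Multicast [19]. It is also shown in [20] that Directed Steiner Tree has no deterministic polynomial time polylogarithmic approximation unless $\mathrm{FPT}=\mathrm{W}[1]$.

Finally, unlike the algorithms of [7, 16], ours do not control the height of the arborescence, since a pass can create a long chain of new roots. A version of Lemma 2.2 that also bounds the height would carry the method over to Directed Telephone Multicast.
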